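# Uniform consistency of the smoothed local Hill estimator for arbitrary norms: a sharp design condition in dimension three and above

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed local Hill estimator of Gardes and Stupfler uses the $k$ largest responses whose covariates fall in a ball of radius $h$, for an arbitrary norm on $\mathbb R^d$. It is uniformly consistent when the covariate density $f$ is positive and Hölder continuous. We determine how far Hölder continuity can be relaxed, keeping $f$ bounded below, the original conditions on the conditional tail, and $\log n\ll k\ll nh^d$. For $d\ge3$, uniform consistency holds for all norms and all densities with $\mathbb P(\log f(X)>t)=O(G(t))$ if and only if $G(\varepsilon k)=o(h^d)$ for every $\varepsilon>0$. For $G(t)=t^{-\beta}$, $\beta\ne1$, and polynomially decreasing $h$, we find the exact worst-case order of the uniform stochastic error. The lower bounds hold along subsequences, for a specially constructed smooth norm and for densities depending on the tuning sequences. The obstruction does not occur for $d\le2$, and averaging over the bandwidth removes it in every dimension.

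**AMS Subject Classifications:** 62G05, 62G20, 62G32, 52A21.

**Keywords:** Conditional tail index, random covariate, uniform consistency, lower bound, Vapnik–Chervonenkis class.

## 1 Introduction

The frequency of very large values of a heavy-tailed variable is governed by its tail index $\gamma>0$. The standard estimator of $\gamma$, due to Hill [10], is the mean logarithmic excess over a high order statistic. Resnick and Stărică [12] proposed averaging it over the number of order statistics used.

When a covariate $X$ is recorded with the response, the tail index becomes a function $\gamma(x)$. For fixed designs, Gardes and Girard [6] estimated it from the observations in a moving ball. Random covariates were treated by Wang and Tsai [14], Daouia *et al.* [3] and Goegebeur *et al.* [8], and dependent data by Bladt *et al.* [1].

Results that are uniform in $x$ are scarcer. Gardes and Stupfler [7] proved the uniform consistency of an average of local Hill statistics, and Goegebeur *et al.* [9] obtained an almost sure uniform rate for a kernel estimator. Both works assume a regular covariate density. The theorem of [7] has an unusual feature: its windows are the balls of an *arbitrary* norm. The general theory of kernel estimators, as in Einmahl and Mason [5], relies on a Vapnik–Chervonenkis (VC) condition. In [7], the Hölder continuity of the density is used instead, to bound the number of covariates in thin annuli.

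Our purpose is to find how much of this assumption on the design is needed. For $d\ge3$, we obtain a necessary and sufficient condition in terms of the upper tail of $\log f(X)$, together with matching bounds on the rate for polynomial tails of exponent $\beta\neq1$. The examples show that the theorem of [7] can become false if the regularity of $f$ is lost at a single point, whatever the amount of averaging over order statistics. The Euclidean norm is not affected, but norms arbitrarily close to it are. We also show that averaging over the bandwidth makes the assumption unnecessary for every norm.

The closest geometric result is that of Naszódi and Taschuk [11]. They proved that the translates of a planar convex body have VC dimension at most 3, and used parallel sections of a paraboloid to build a body in $\mathbb R^3$ whose translates have infinite VC dimension. We borrow their paraboloid. Our version is symmetric, smooth and quantitative: it shatters $N$ balls of radius $e^{-O(N)}$, and this scale produces the sharp condition. Selecting cells according to the sign of their fluctuation is a classical device for large classes of sets, see Dudley [4]. The upper bounds use chaining with brackets, see [13].

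Section 2 presents the model and the estimators. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains their proofs, with the lemmas proved in the Appendix.

## 2 Estimation of the conditional tail index

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times(0,\infty)$. Write $\mu$ for the law of $X$ and $S$ for its support. The conditional model is that of [7]:

$(\mathcal M)$ For $x\in S$, the conditional survival function $\overline F(\cdot|x)$ is continuous, with inverse
$$q(\alpha|x)=c(x)\,\alpha^{-\gamma(x)}\exp\Big(\int_1^{1/\alpha}\frac{\Delta(u|x)}{u}\,du\Big),\qquad \alpha\in(0,1),$$
where $c(x)>0$, $\gamma(x)>0$ and $\Delta(u|x)\to0$ as $u\to\infty$.

Fix a norm $\|\cdot\|$ with closed balls $B(x,r)$, and let $\mathcal V$ be the volume of $B(0,1)$. If $Z_1\ge Z_2\ge\cdots$ are the responses whose covariates lie in $B(x,h)$, put
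$$H_l(x,h)=\frac1{l-1}\sum_{i=1}^{l-1}\log\frac{Z_i}{Z_l},$$
with $H_l(x,h)=0$ if there are fewer than $l$ of them. For a fixed $a\in[0,1)$, the estimator of [7] can be written
$$\widehat\gamma_a(x,k_x,h)=\frac1{k_x-\lfloor(1-a)k_x\rfloor+1}\sum_{l=\lfloor(1-a)k_x\rfloor}^{k_x}H_l(x,h).\tag{1}$$
We also consider its average over the bandwidth,
$$\widetilde\gamma_a(x,k_x,h)=\frac2h\int_{h/2}^h\widehat\gamma_a(x,k_x,r)\,dr.\tag{2}$$
The integrand is a step function of $r$, so (2) is a finite sum.

## 3 Main results

Let $\Omega$ be a compact set with nonempty interior, and let $\Omega'\subset S$ be a compact neighbourhood of $\Omega$. We study
$$R_n=\sup_{x\in\Omega}|\widehat\gamma_a(x,k_x,h)-\gamma(x)|,$$
using outer probability where needed. The first assumption ensures that every window contains enough data.

**(H1)** There is $f_0>0$ such that $\mu(W)\ge f_0\operatorname{vol}(W)$ for all Borel sets $W\subset\Omega'$. The function $\gamma$ is bounded on $\Omega$.

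The second collects the conditions of [7, Theorem 1] on the conditional tail.

**(H2)** $\overline\Delta(z):=\sup_{x\in\Omega}\sup_{u\ge1/z}|\Delta(u|x)|\to0$ as $z\to0$ and, for some $\delta>0$,
$$\omega_n:=\sup_{x\in\Omega}\ \sup_{\|x'-x\|\le h}\ \sup_{n^{-1-\delta}\le\alpha\le1-n^{-1-\delta}}\Big|\log\frac{q(\alpha|x')}{q(\alpha|x)}\Big|\to0.$$

The third concerns the deterministic tuning sequences.

**(H3)** $h=h_n\to0$, and $k\le k_x\le\bar k$ for all $x\in\Omega$, where the integers $k=k_n$ and $\bar k=\bar k_n$ satisfy $k/\log n\to\infty$ and $\bar k/(nh^d)\to0$.

The bias is controlled by
$$b_n=\omega_n+\overline\Delta\big(2\bar k/(c_0nh^d)\big)\to0,\qquad c_0=4^{-d}f_0\mathcal V.$$

Let $G$ be a positive nonincreasing function on $(0,\infty)$ tending to 0. We write $f\in\mathcal F(G)$ if $X$ has a density $f$ such that
$$G_f(t):=\mathbb P\big(X\in\Omega',\ f(X)>e^t\big)=O(G(t))\quad\text{as }t\to\infty.$$

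All our lower bounds are obtained in a setting without bias. A **Pareto example** is a model in which:

- $S$ is a cube, and $X$ has a density that is bounded away from 0 on $S$ and infinitely differentiable on $S$ except at one point;
- $Y$ is independent of $X$, with $\mathbb P(Y>y)=y^{-1/\gamma}$ for $y\ge1$;
- $k_x=k=\bar k$ for all $x$.

In a Pareto example, $(\mathcal M)$, (H1) and (H2) hold, and $b_n=0$.

**Theorem 1.** *Let $a\in[0,1)$ and consider the condition*
$$G(\varepsilon k)=o(h^d)\quad\text{for every }\varepsilon>0.\tag{3}$$

*(i) Assume $(\mathcal M)$, (H1)–(H3), $f\in\mathcal F(G)$ and (3). Then $R_n\to0$ in probability, whatever the dimension and the norm.*

*(ii) Let $d\ge3$, let $m\ge2$ be an integer and let $\epsilon\in(0,1/2)$. There is a norm $\|\cdot\|_*$, of class $C^m$ outside the origin and within a factor $1\pm\epsilon$ of the Euclidean norm, with the following property. For every $G$ and all sequences $(h,k)$ satisfying (H3) but not (3), there are a Pareto example with $f\in\mathcal F(G)$ and a constant $c>0$ such that*
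$$\limsup_{n\to\infty}\mathbb P(R_n>c)\ge1/2.$$

The norm $\|\cdot\|_*$ depends only on $d$, $m$ and $\epsilon$. Condition (3) does not involve $a$, so averaging over order statistics does not move the boundary of uniform consistency. The next result gives the rate within this boundary.

**Theorem 2.** *Let $a\in[0,1)$ and $G(t)=t^{-\beta}$ with $\beta>0$, $\beta\ne1$. Assume (H3), $kh^{d/\beta}\to\infty$ and $h^{d/\beta}\log n=O(1)$, and put*
$$v_n=\big(kh^{d/\beta}\big)^{-\min\{1/2,\ \beta/(\beta+1)\}}.$$

*(i) Under $(\mathcal M)$, (H1), (H2) and $f\in\mathcal F(G)$, one has $R_n=O_{\mathbb P}(v_n+b_n)$ for every norm.*

*(ii) For $d\ge3$ and the norm $\|\cdot\|_*$, there are a Pareto example with $f\in\mathcal F(G)$ and $c>0$ such that $\limsup_n\mathbb P(R_n>cv_n)\ge1/2$.*

For $\beta=1$, the proofs give the lower bound $(kh^d)^{-1/2}$ and the upper bound $(kh^d)^{-1/2}\log(kh^d)+b_n$. We have not closed this logarithmic gap.

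We next identify the norms for which (H1) is the only design condition needed. Call a norm a *VC norm* if the translates of its unit ball do not shatter arbitrarily large finite sets. Euclidean and polyhedral norms are VC norms. So is every norm when $d\le2$: this is clear for $d=1$, and for $d=2$ the positive homothets of any convex body have VC dimension at most 3 [11, Theorem 3].

**Theorem 3.** *Let $a\in[0,1)$ and assume (H3).*

*(i) For a VC norm, $(\mathcal M)$, (H1) and (H2) imply $R_n=O_{\mathbb P}\big(\sqrt{\log n/k}+b_n\big)$.*

*(ii) For any other norm, there is a Pareto example in which, along a subsequence,*
$$\inf_{x\in\Omega}\widehat\gamma_a(x,k,h)\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\sup_{x\in\Omega}\widehat\gamma_a(x,k,h)\xrightarrow{\mathbb P}\infty.$$

Part (i) is a routine counting argument, included to complete the dichotomy. Our last result shows that the estimator (2) achieves the same bound for every norm.

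**Theorem 4.** *Let $a\in[0,1)$ and assume $(\mathcal M)$ and (H1)–(H3). For every dimension and norm, and whether or not $X$ has a density,*
$$\sup_{x\in\Omega}|\widetilde\gamma_a(x,k_x,h)-\gamma(x)|=O_{\mathbb P}\big(\sqrt{\log n/k}+b_n\big).$$

The lower bounds therefore describe a limit of the estimator (1), and not of the estimation problem.

## 4 Illustrations

**Densities in $L^p$.** If $f\in L^p(\Omega')$ for some $p>1$, Markov's inequality allows $G(t)=e^{-(p-1)t}$. Since $h^{-d}\le n$ eventually, (3) follows from (H3). Theorem 1(i) thus contains [7, Theorem 1]. It also covers $a=0$, discontinuous and unbounded densities, and arbitrary variation of $k_x$ between $k$ and $\bar k$.

**Logarithmic moments.** For $G(t)=t^{-\beta}$, condition (3) reads $kh^{d/\beta}\to\infty$. Because $k=o(nh^d)$, this forces $nh^{d(1+1/\beta)}\to\infty$. When $d\ge3$ and the bandwidth violates this condition, no $k$ allowed by (H3) gives uniform consistency for all norms and all densities in the class.

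**Polynomial tuning.** Take $d=3$, $h=n^{-1/5}$, $k=\lfloor n^{3/10}\rfloor$ and the norm $\|\cdot\|_*$. Uniform consistency over $\mathcal F(t^{-\beta})$ holds exactly when $\beta>2$. The counterexample for $\beta=2$ has finite entropy $\int f\log f$. For $\beta=4$, the worst-case stochastic error of (1) has order $n^{-3/40}$, while that of (2) is $O_{\mathbb P}(n^{-3/20}\sqrt{\log n})$.

## 5 Proofs

Throughout, $k_a=\lfloor(1-a)k\rfloor$, and $n$ is large enough that $h^{-d}\le n$ and $B(x,2h)\subset\Omega'$ for $x\in\Omega$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The *marks* $E_i=-\log\overline F(Y_i|X_i)$ are independent standard exponential variables, independent of the covariates. For a Borel set $W$, let $E_{(l)}(W)$ be the $l$-th largest mark among the observations with $X_i\in W$, and put
$$\mathcal E_l(W)=\frac1{l-1}\sum_{i:\,X_i\in W}\big(E_i-E_{(l)}(W)\big)_+,$$
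with value 0 if $W$ contains fewer than $l$ covariates.

### 5.1 Proof of the upper bounds

The first lemma reduces the problem to the marks. It adapts [7, Lemma 5].

**Lemma 1.** *Assume $(\mathcal M)$ and (H1)–(H3). With probability tending to 1, $\max_iE_i\le(1+\delta)\log n$ and, for all $x\in\Omega$, $r\in[h/2,h]$ and $2\le l\le\bar k$, the ball $B(x,r)$ contains at least $\bar k$ covariates and*
$$|H_l(x,r)-\gamma(x)\mathcal E_l(B(x,r))|\le b_n\big(2+\mathcal E_l(B(x,r))\big).$$

Let $J\ge0$ be an integer with $2^J\le n$, and let $\log n\le t_0\le\dots\le t_J$. These quantities may depend on $n$. We say that a family $\mathcal W$ of Borel sets is *$(t_0,\dots,t_J)$-bracketed with constant $K$* if, for each $j\le J$, there are at most $e^{Kt_j}$ pairs of Borel sets $(B^-,B^+)$ satisfying
$$\mu(B^-)\ge h^d/K,\qquad\mu(B^+\setminus B^-)\le K2^{-j}h^d,\tag{4}$$
such that every $W\in\mathcal W$ satisfies $B^-\subset W\subset B^+$ for one of them. Put
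$$\eta_n=2^{-J}+\sum_{j=0}^J\Big(\sqrt{2^{-j}t_j/k}+t_j/k\Big).$$

**Proposition 1.** *Assume (H3), and let $\mathcal W=\mathcal W_n$ be bracketed as above. There are $C,\eta_*>0$, depending only on $K$ and $a$, such that if $\eta_n\le\eta_*$ for large $n$, then with probability tending to 1,*
$$\sup_{W\in\mathcal W}\ \max_{k_a\le l\le\bar k}|\mathcal E_l(W)-1|\le C\eta_n.$$

**Proof of Proposition 1** – Let $M$ be an integer in $[k_a/2,2\bar k]$ and put $s_M(B)=\log(n\mu(B)/M)$. By (H3) and (4), this is nonnegative for all the sets below when $n$ is large. Let $\phi(u)$ be either $\mathbb I\{u>0\}$ or $u_+$. In both cases $\mathbb E\phi(E_1-s)=e^{-s}$ for $s\ge0$.

Given $W\in\mathcal W$, choose a bracket $(B_j^-,B_j^+)$ at each level $j$, and define functions of a covariate $X$ and its mark $E$ by
$$g=\mathbb I\{X\in W\}\,\phi(E-s_M(W)),\qquad g_j^\pm=\mathbb I\{X\in B_j^\pm\}\,\phi(E-s_M(B_j^\mp)).$$
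Then $g_j^-\le g\le g_j^+$. Moreover $n\mathbb Eg_j^\pm=M\mu(B_j^\pm)/\mu(B_j^\mp)$, so (4) gives
$$|n\mathbb Eg_j^\pm-M|\le C2^{-j}M.\tag{5}$$

Let $\Gamma_j=g_j^+-g_j^-$ and let $p\ge2$ be an integer. On $\{X\in B_j^-\}$ we have $\Gamma_j\le C$, since $s_M(B_j^+)-s_M(B_j^-)\le C$. This event thus contributes at most $C^{p-1}\mathbb E\Gamma_j$ to $\mathbb E\Gamma_j^p$. The event $\{X\in B_j^+\setminus B_j^-\}$ contributes at most $p!\,\mu(B_j^+\setminus B_j^-)e^{-s_M(B_j^-)}$. By (4) and (5),
$$n\mathbb E\Gamma_j^p\le p!\,C^p2^{-j}M.$$
For $j\ge1$ we have $|g_j^\pm-g_{j-1}^\pm|\le\max(\Gamma_j,\Gamma_{j-1})$. Also $n\mathbb E(g_0^\pm)^p\le p!\,CM$. Setting $g_{-1}^\pm=0$, every increment $g_j^\pm-g_{j-1}^\pm$, $0\le j\le J$, therefore satisfies the same moment bound as $\Gamma_j$.

We use Bernstein's inequality [2, Theorem 2.10]. If independent variables satisfy $\sum_i\mathbb E|\xi_i|^p\le p!\,vb^{p-2}/2$ for all integers $p\ge2$, then $|\sum_i(\xi_i-\mathbb E\xi_i)|\le\sqrt{2vy}+by$ with probability at least $1-2e^{-y}$.

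As $W$, $M$, $\phi$ and the sign vary, there are at most $4e^{(2K+1)t_j}$ increments at level $j$. Take $y=(2K+3)t_j$. Outside an event of probability at most $8(J+1)n^{-2}$, for every $j$, the centred sum of each increment at level $j$ is bounded in absolute value by $C(\sqrt{2^{-j}Mt_j}+t_j)$. Summing over $j$ and using (5) at level $J$ gives, simultaneously for all $W$, $M$ and $\phi$,
$$\Big|\sum_{i=1}^ng(X_i,E_i)-M\Big|\le\zeta M,\qquad\zeta:=C\eta_n.\tag{6}$$

Choose $\eta_*$ so that $\zeta\le1/10$. For $k_a\le l\le\bar k$, let $M^-=\lfloor(1-2\zeta)l\rfloor$ and $M^+=\lceil(1+2\zeta)l\rceil$. By (6) with the indicator function, at least $l$ marks in $W$ exceed $s_{M^+}(W)$, and fewer than $l$ exceed $s_{M^-}(W)$. Hence $E_{(l)}(W)$ lies between these two levels. By (6) with $\phi(u)=u_+$,
$$(1-\zeta)M^-\le(l-1)\mathcal E_l(W)\le(1+\zeta)M^+.$$
Since $1/l\le C\eta_n$, the result follows. ■

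The brackets are supplied by the next lemma.

**Lemma 2.** *Assume (H1) and (H3), and let $2^J\le n$.*

*(i) Suppose that $X$ has a density, that $\log n\le t_0\le\dots\le t_J$, and that $G_f(t_j)\le K_02^{-j}h^d$ for all $j$. Then $\{B(x,h):x\in\Omega\}$ is $(t_0,\dots,t_J)$-bracketed.*

*(ii) For any $\mu$ satisfying (H1), there are nonrandom sets $T_x\subset[h/2,h]$ of Lebesgue measure at most $3h/n$ such that $\{B(x,r):x\in\Omega,\ r\in[h/2,h]\setminus T_x\}$ is bracketed with $t_0=\dots=t_J=\log n$.*

*In both cases the constant $K$ does not depend on $n$, $J$ or the $t_j$.*

**Proof of Theorem 1(i)** – Choose $K_0$ such that $G_f(t)\le K_0G(t)$ for large $t$. Fix $J$ and $\varepsilon>0$, and take $t_j=\varepsilon k$ for all $j$. By (H3) and (3), Lemma 2(i) applies for large $n$. Here $\eta_n\le2^{-J}+(J+1)(\sqrt\varepsilon+\varepsilon)$, which is made arbitrarily small by choosing $J$ and then $\varepsilon$. Proposition 1 and Lemma 1 give the result. ■

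**Proof of Theorem 2(i)** – Let $\theta=(kh^{d/\beta})^{-1}$, $J=\lfloor\log_2\theta^{-\beta/(\beta+1)}\rfloor$ and $t_j=\max(\log n,\,2^{j/\beta}h^{-d/\beta})$. Lemma 2(i) applies, and $t_j/k\le C2^{j/\beta}\theta$. Thus
$$\eta_n\le C\Big(\theta^{\beta/(\beta+1)}+\theta^{1/2}\sum_{j=0}^J2^{j(1-\beta)/(2\beta)}\Big).$$
The second term is $O(\theta^{1/2})$ if $\beta>1$, $O(\theta^{\beta/(\beta+1)})$ if $\beta<1$, and $O(\theta^{1/2}\log(1/\theta))$ if $\beta=1$. Apply Proposition 1 and Lemma 1. ■

**Proof of Theorem 3(i)** – Condition on the covariates, and let $V$ be the VC dimension. By Sauer's lemma [13, Section 2.6], the balls of radius $h$ cut out at most $(n+1)^V$ subsamples. For a subsample of size at least $l$, Rényi's representation shows that $\mathcal E_l$ is distributed as the mean of $l-1$ independent standard exponential variables. Its distance from 1 exceeds $u\in(0,1]$ with probability at most $2e^{-(l-1)u^2/4}$. Take $u=C\sqrt{\log n/k}$ with $C$ large, sum over the subsamples and over $l\in[k_a,\bar k]$, and apply Lemma 1. ■

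**Proof of Theorem 4** – Use Lemma 2(ii) with $J=\lfloor\frac12\log_2(k/\log n)\rfloor$, so that $\eta_n=O(\sqrt{\log n/k})$. By Proposition 1 and Lemma 1, with probability tending to 1,
$$|\widehat\gamma_a(x,k_x,r)-\gamma(x)|\le C(\eta_n+b_n)\quad\text{for all }x\in\Omega,\ r\in[h/2,h]\setminus T_x.$$
For $r\in T_x$, Lemma 1 and the inequality $\mathcal E_l\le\max_iE_i$ bound the error by $C\log n$. These radii contribute $O(\log n/n)$ to the error of (2). ■

### 5.2 Proof of the lower bounds

We say that sets $C_1,\dots,C_N$ are *shattered* by sets $W_\sigma$, $\sigma\in\{0,1\}^N$, if $C_j\subset W_\sigma$ when $\sigma_j=1$ and $C_j\cap W_\sigma=\emptyset$ when $\sigma_j=0$. The $C_j$ are then pairwise disjoint.

**Lemma 3.** *Let $d\ge3$, $m\ge2$ and $\epsilon\in(0,1/2)$. There is a norm $\|\cdot\|_*$, of class $C^m$ outside the origin and within a factor $1\pm\epsilon$ of the Euclidean norm, and there is $A>0$, such that for all large $N$ some $N$ balls of radius $e^{-AN}$ are shattered by balls of radius 1.*

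The next lemma places rescaled shattered configurations in one fixed design.

**Lemma 4.** *Let $S\supset\Omega'$ be a cube and $\mathcal N$ an infinite set of positive integers. Let $h=h_n\to0$ and $0<w_n\to0$. Suppose that, for each $n\in\mathcal N$, some $N_n$ balls of radius $\varrho_n>0$ are shattered by balls of radius 1. Then there are a constant $L$ and a density $f$ on $S$, bounded away from 0 and infinitely differentiable except at one point, such that for infinitely many $n\in\mathcal N$:*

*(a) there are sets $C_1,\dots,C_{N_n}$, with union $U$, shattered by balls $W_\sigma$ of radius $h$ that all lie in a set $D\subset\Omega$;*

*(b) the $C_j$ have a common mass of at least $w_n/N_n$, and $\mu(D)\le w_n+Lh^d$, $\mu(D\setminus U)\le Lh^d$.*

*If moreover $N_n\to\infty$, $\varrho_n=e^{-AN_n}$ and $w_n\le\min\{h^d,G(A'N_n)\}$, where $A'=dA+1$, then one can take $f\in\mathcal F(G)$.*

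In a Pareto example $\log Y_i=\gamma E_i$. Hence $\widehat\gamma_a(x,k,h)=\gamma\,\overline{\mathcal E}(B(x,h))$, where $\overline{\mathcal E}$ is the average of $\mathcal E_l$ over $k_a\le l\le k$.

**Proposition 2.** *Use the norm $\|\cdot\|_*$ and assume (H3). Suppose that, along an infinite set of $n$, integers $N=N_n\to\infty$ and numbers $\lambda=\lambda_n\in(0,1]$ satisfy*
$$\lambda h^d\le G(A'N),\qquad\liminf k\lambda/N>0.\tag{7}$$
*Then there are a Pareto example with $f\in\mathcal F(G)$ and $c>0$ such that, along that set,*
$$\limsup\mathbb P\big(R_n>c\sqrt{N\lambda/k}\big)\ge1/2.$$

**Proof of Proposition 2** – Apply Lemmas 3 and 4 with $w_n=\lambda h^d$, and work along the resulting subsequence. Define $T$ by $(L+1)nh^de^{-T}=k_a/2$, so that $T\to\infty$. Put
$$I_j=\{i:X_i\in C_j,\ E_i>T\},\qquad n_j=\operatorname{card}I_j,\qquad S_j=\sum_{i\in I_j}(E_i-T).$$
Let $\mathcal G$ be the $\sigma$-field generated by the covariates, the sets $I_j$, and the marks with index outside $\bigcup_jI_j$. By the lack of memory of the exponential law, given $\mathcal G$ the $S_j$ are independent Gamma$(n_j,1)$ variables. Let $S_j^0$ be the conditional median of $S_j$, with $S_j=S_j^0=0$ if $n_j=0$.

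We first show that the estimator is affine in the $S_j$. Let $\mathcal A\in\mathcal G$ be the event that every $W_\sigma$ contains at least $k$ covariates and that fewer than $k_a$ marks in $D$ exceed $T$. The latter count is binomial with mean at most $k_a/2$. Together with Lemma 1, this gives $\mathbb P(\mathcal A)\to1$.

On $\mathcal A$, for $k_a\le l\le k$, the threshold $E_{(l)}(W_\sigma)$ is at most $T$. It is $\mathcal G$-measurable, because it is determined by the marks not exceeding $T$ and the number of marks above $T$. Therefore
$$\overline{\mathcal E}(W_\sigma)=\Psi(\sigma)+\kappa\sum_{j=1}^N\sigma_j(S_j-S_j^0),\tag{8}$$
where each $\Psi(\sigma)$ is $\mathcal G$-measurable and $\kappa\ge1/k$ is the average of $1/(l-1)$ over $k_a\le l\le k$.

Now set $\widehat\sigma_j=\mathbb I\{S_j>S_j^0\}$ if $n_j\ge1$, and let $\widehat\sigma_j$ be an independent fair coin otherwise. Let $\widehat\sigma'_j=1-\widehat\sigma_j$. By (8), on $\mathcal A$,
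$$\overline{\mathcal E}(W_{\widehat\sigma})-\overline{\mathcal E}(W_{\widehat\sigma'})=\Psi(\widehat\sigma)-\Psi(\widehat\sigma')+\kappa\sum_{j=1}^N|S_j-S_j^0|.\tag{9}$$
Given $\mathcal G$, the vector $\widehat\sigma$ is uniform on $\{0,1\}^N$. Hence $\Psi(\widehat\sigma)-\Psi(\widehat\sigma')$ is conditionally symmetric, and it is nonnegative with conditional probability at least $1/2$.

It remains to bound the sum in (9) from below. Each $n_j$ is binomial with mean at least
$$\nu=\frac{k_a\lambda}{2(L+1)N},$$
which is bounded away from 0 by (7). The Paley–Zygmund inequality gives $\mathbb P(n_j\ge\nu/2)\ge\nu/(4+4\nu)\ge c$. These events are pairwise negatively correlated, since the conditional law of one multinomial count decreases stochastically with another. By Chebyshev's inequality, at least $cN$ of them occur with probability tending to 1.

For $n_j\ge1$, Stirling's bound shows that the Gamma$(n_j,1)$ density is at most $n_j^{-1/2}$. Thus $|S_j-S_j^0|\ge\sqrt{n_j}/4$ with conditional probability at least $1/2$. By conditional independence, with probability tending to 1,
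$$\kappa\sum_j|S_j-S_j^0|\ge cN\sqrt\nu/k\ge c\sqrt{N\lambda/k}.$$
Both balls in (9) are centred in $\Omega$, so the left-hand side of (9) is at most $2R_n/\gamma$. This proves the proposition. ■

**Proof of Theorem 1(ii)** – If (3) fails, there are $\varepsilon>0$ and $\lambda\in(0,1]$ such that $G(\varepsilon k)\ge\lambda h^d$ for infinitely many $n$. With $N=\lfloor\varepsilon k/A'\rfloor$, condition (7) holds and $N\lambda/k$ has a positive limit. Apply Proposition 2. ■

**Proof of Theorem 2(ii)** – Let $\theta=(kh^{d/\beta})^{-1}\to0$. If $\beta\ge1$, take $\lambda=1$ and $N=\lfloor h^{-d/\beta}/A'\rfloor$. Then (7) holds, and $\sqrt{N\lambda/k}$ has order $\theta^{1/2}$.

If $\beta<1$, take $\lambda=\theta^{\beta/(\beta+1)}$ and $N=\lfloor k\lambda/A'\rfloor$. Then $N\to\infty$, because $k\lambda\ge k\theta=h^{-d/\beta}$. Moreover
$$G(A'N)\ge(k\lambda)^{-\beta}=\theta^\beta\lambda^{-\beta}h^d=\lambda h^d.$$
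Thus (7) holds, and $\sqrt{N\lambda/k}$ has order $\lambda$. In both cases Proposition 2 applies. ■

**Proof of Theorem 3(ii)** – For every $N$ there are points $p_j$ and centres $c_\sigma$ such that $\|p_j-c_\sigma\|\le1$ exactly when $\sigma_j=1$. Multiplying them all by a number slightly below 1 makes every inequality strict. Small enough balls around the new points are then shattered.

Put $\Lambda=h^{-d/8}\to\infty$, and apply Lemma 4 with $N_n=n^3$ and $w_n=\Lambda^4h^d=h^{d/2}$. Each $C_j$ has mass at most $n^{-3}$. With probability at least $1-1/n$, no $C_j$ contains two covariates. In that case every subset of the observations in $U$ is cut out by some $W_\sigma$.

Define $T$ by $nh^de^{-T}=k/\Lambda^2$. Call an observation *eligible* if $X_i\in U$ and $T<E_i\le T+1/\Lambda$. The number of eligible observations is binomial with mean at least $\Lambda k/2$, so it exceeds $k$ with probability tending to 1.

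Choose a ball $W$ among the $W_\sigma$ that contains exactly $k$ eligible observations and no other observation of $U$. For $k_a\le l\le k$ we have $E_{(l)}(W)>T$, and so
$$(l-1)\mathcal E_l(W)\le k/\Lambda+\sum_{i:\,X_i\in D\setminus U}(E_i-T)_+.$$
The last sum has mean at most $Lk/\Lambda^2$. Hence $\overline{\mathcal E}(W)\to0$ in probability.

Next choose $W'$ containing exactly $\lfloor k_a/2\rfloor$ eligible observations and no other observation of $U$. The number of marks in $D\setminus U$ above $T-\log\Lambda$ has mean at most $Lk/\Lambda$. With probability tending to 1, this number is less than $k_a/2$ and, by Lemma 1, $W'$ contains at least $k$ covariates. Then $E_{(l)}(W')\le T-\log\Lambda$ for $k_a\le l\le k$, which gives
$$\overline{\mathcal E}(W')\ge\frac{\lfloor k_a/2\rfloor}{k}\log\Lambda\to\infty.\qquad■$$

## Appendix

We use repeatedly that, for $\tau\le1$, the set $\Omega$ contains a $\tau$-net with at most $C\tau^{-d}$ points.

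**Proof of Lemma 1** – Let $s=\log(c_0nh^d/(2\bar k))\to\infty$, and take an $h/4$-net of $\Omega$ with $O(n)$ points. For $x'$ in the net, the number of $i$ with $X_i\in B(x',h/4)$ and $E_i>s$ is binomial with mean at least $2\bar k$. It is smaller than $\bar k$ with probability at most $e^{-\bar k/4}$. Each $B(x,r)$ with $x\in\Omega$ and $r\ge h/2$ contains one of these balls. So, with probability tending to 1, each such $B(x,r)$ contains at least $\bar k$ marks above $s$.

With probability at least $1-2n^{-\delta}$, all the $e^{-E_i}$ lie in $[n^{-1-\delta},1-n^{-1-\delta}]$. This gives the bound on $\max_iE_i$. Since $Y_i=q(e^{-E_i}|X_i)$ almost surely, it also gives $|\log Y_i-\log q(e^{-E_i}|x)|\le\omega_n$ whenever $X_i\in B(x,h)$. Sorting does not increase the maximum distance between two vectors. Replacing $Y_i$ by $q(e^{-E_i}|x)$ therefore changes $H_l(x,r)$ by at most $2\omega_n$. Finally, for $u\ge v\ge s$,
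$$\Big|\log\frac{q(e^{-u}|x)}{q(e^{-v}|x)}-\gamma(x)(u-v)\Big|=\Big|\int_v^u\Delta(e^y|x)\,dy\Big|\le\overline\Delta(e^{-s})(u-v).$$
Apply this with $v=E_{(l)}(B(x,r))$ and average over the $l-1$ larger marks. ■

**Proof of Lemma 2** – (i) Let $\varepsilon_j=2^{-j}e^{-t_j}\le1/2$. Take an $\varepsilon_jh$-net of $\Omega$ with at most $C(\varepsilon_jh)^{-d}\le Ce^{(2d+1)t_j}$ points. The pairs $B^\pm=B(x',(1\pm\varepsilon_j)h)$, with $x'$ in the net, bracket every $B(x,h)$. By (H1), $\mu(B^-)\ge c_0h^d$. Splitting the annulus according to whether $f\le e^{t_j}$ gives
$$\mu(B^+\setminus B^-)\le e^{t_j}\operatorname{vol}(B^+\setminus B^-)+G_f(t_j)\le(C+K_0)2^{-j}h^d.$$

(ii) Let $\tau=h/n^3$, and assign to each $x\in\Omega$ a point $x'$ of a $\tau$-net with $\|x-x'\|\le\tau$. For $r\in[h/2,h]$ and $i=\lfloor r/\tau\rfloor$,
$$B^-:=B(x',(i-1)\tau)\subset B(x,r)\subset B(x',(i+2)\tau)=:B^+.$$
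There are at most $n^C$ such pairs, and $\mu(B^-)\ge c_0h^d$. For fixed $x'$, a point of $\mathbb R^d$ belongs to at most three of the annuli $B^+\setminus B^-$. Hence at most $3n^2$ indices $i$ give an annulus of mass greater than $n^{-2}$. Let $T_x$ be the set of the corresponding radii. Its measure is at most $3n^2\tau=3h/n$. For the other radii, $\mu(B^+\setminus B^-)\le n^{-2}\le2^{-J}h^d$, so the same pairs serve at every level. ■

**Proof of Lemma 3** – For a positive integer $Q$, the function $t^2-\operatorname{dist}(t,Q^{-1}\mathbb Z)^2$ is the maximum of the tangents to $t^2$ at the points of $Q^{-1}\mathbb Z$. Convolve it with an even $C^\infty$ density supported in $[-1/(4Q),1/(4Q)]$. For large $Q$, this gives an even convex $C^\infty$ function $\varphi$ with
$$|\varphi(t)-t^2|\le\epsilon/2\ \text{ for all }t,\qquad\varphi(t)=2t-1\ \text{ for }|t-1|\le1/(4Q).$$

For $N\ge N_0$, $1\le j\le N$ and $\sigma\in\{0,1\}^N$, put
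$$\delta_N=8^{-N},\qquad u_{N,j}=2^{-N}+j\delta_N,\qquad v_{N,\sigma}=\delta_N\sum_{i=1}^N2^{i-1}\sigma_i\in[0,4^{-N}).$$
Let $\chi$ be a $C^\infty$ function on $\mathbb R^2$, supported in the open Euclidean disc of radius $1/2$, with $\chi(0)=1$. Define
$$\psi_0(z)=\sum_{N\ge N_0}\delta_N^{m+1}\sum_{j,\sigma}(1-2\sigma_j)\,\chi\Big(\frac{z-(u_{N,j},v_{N,\sigma})}{\delta_N}\Big),\qquad\psi(z)=\psi_0(z)+\psi_0(-z).$$
For fixed $N$, the centres are at least $\delta_N$ apart and the supports lie in the strip $2^{-N}<z_1<2^{-N+1}$. All the supports, and their reflections, are therefore disjoint. The $N$-th block has $C^m$ norm $O(\delta_N)$. So $\psi$ is even and of class $C^m$, its $C^m$ norm tends to 0 as $N_0\to\infty$, and
$$\psi(u_{N,j},v_{N,\sigma})=(1-2\sigma_j)\delta_N^{m+1}.$$

Set
$$\Phi(x)=x_1^2+\dots+x_{d-1}^2+\psi(x_1,x_2)+\varphi(x_d).$$
Since $d\ge3$ and $m\ge2$, for large $N_0$ the function $\Phi$ is even, convex and within $\epsilon$ of the squared Euclidean norm. Thus $\{\Phi\le1\}$ is the unit ball of a norm $\|\cdot\|_*$. It lies between the Euclidean balls of radii $\sqrt{1-\epsilon}$ and $\sqrt{1+\epsilon}$, which gives the stated comparison. On $\{\Phi=1\}$, convexity gives $\langle\nabla\Phi(x),x\rangle\ge1-\Phi(0)>0$. By the implicit function theorem, the norm is $C^m$ outside the origin.

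Fix a large $N$, drop it from the subscripts of $u$ and $v$, and let $e_1,\dots,e_d$ be the standard basis. Put
$$p_j=u_je_1+(1-u_j^2/2)e_d,\qquad c_\sigma=-v_\sigma e_2+(v_\sigma^2/2)e_d.$$
The last coordinate of $p_j-c_\sigma$ is $1-(u_j^2+v_\sigma^2)/2$, which lies in the interval where $\varphi(t)=2t-1$. The quadratic terms cancel, leaving
$$\Phi(p_j-c_\sigma)=1+(1-2\sigma_j)\,8^{-(m+1)N}.$$
Since $\Phi$ is Lipschitz on bounded sets, there is $A$, independent of $N$, such that $\Phi(y-c_\sigma)-1$ has the sign of $1-2\sigma_j$ for all $y\in B(p_j,e^{-AN})$. These balls are therefore shattered by the $B(c_\sigma,1)$. ■

**Proof of Lemma 4** – Translate each configuration so that the centre $c_\sigma$ for $\sigma=(1,\dots,1)$ is the origin. The small balls then lie in $B(0,1)$, and $\|c_\sigma\|\le2$ for $\sigma\ne0$. For $\sigma=0$, replace the centre by any point of norm 3. All the shattering balls now lie in $B(0,4)$.

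Fix an interior point $z$ of $\Omega$ and a vector $e$ of norm 1. For $r\ge r_0$, put $z_r=z+2^{-r}e$. Choose increasing integers $n_r\in\mathcal N$, and write $h_r,w_r,N_r,\varrho_r$ for the corresponding values. We can arrange that $h_r\le2^{-r}/20$, $w_{r+1}\le w_r/2$ and $\sum_rw_r\le1/2$. For large $r_0$, the balls $D_r=B(z_r,4h_r)$ are pairwise disjoint, lie in $\Omega$, and accumulate only at $z$.

Map the $r$-th configuration into $D_r$ by $y\mapsto z_r+h_ry$. This defines the sets $C_j$ and $W_\sigma$. Rescale a fixed $C^\infty$ density supported in the unit ball onto each $C_j$, and let $g_r$ be the average of these $N_r$ densities. Define
$$f=\Big(1-\sum_rw_r\Big)\frac{\mathbb I_S}{\operatorname{vol}(S)}+\sum_rw_rg_r.$$
This density is bounded away from 0 on $S$ and infinitely differentiable on $S\setminus\{z\}$. Properties (a) and (b) hold at $n=n_r$, with $D=D_r$ and $L=4^d\mathcal V/\operatorname{vol}(S)$.

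Under the additional assumptions, $w_rg_r\le Cw_r(h_r\varrho_r)^{-d}\le Ce^{dAN_r}$. Hence $f\le e^{A'N_r}$ on $D_r$, provided $r_0$ is large. Let $t$ satisfy $e^t\ge2/\operatorname{vol}(S)$. A point where $f>e^t$ lies in some $D_r$ with $A'N_r>t$, and $f\le2w_rg_r$ at that point. If $r(t)$ is the least index with $A'N_r>t$, then
$$G_f(t)\le2\sum_{r\ge r(t)}w_r\le4w_{r(t)}\le4G(A'N_{r(t)})\le4G(t).$$
Thus $f\in\mathcal F(G)$. ■
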